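# Spatial Locality on Stochastic Workloads: Approximating the Best Online Cache in Polynomial Time with Extra Space

Claude

*Autonomous unpublished manuscript*

## Abstract

When a cache misses, the level below it usually reads a whole block, and the cache may keep any part of that block at no further cost. Beckmann, Gibbons and McGuffey formalized this as *Granularity-Change Caching*. Against an offline cache of comparable size, online policies lose a factor of order $B$, the block size.

We compare instead with the best *online* policy for the workload, and show that the factor $B$ can be removed in polynomial time. The workload may be any distribution on traces of length $T$, given by a sampler of continuations. For every fixed $\varepsilon$, we give a randomized policy with expected polynomial running time. With cache size $k$, it is within a factor $(1+\varepsilon)k/(k-h)$ of the best online cache of every size $h\le(1-\varepsilon)k$, up to $k+O(\varepsilon^{-2})$ additional misses. When $k\ge48\varepsilon^{-2}B\ln T$, the factor improves to $1+\varepsilon$.

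Assuming the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the factor $k/(k-h)$ is optimal when $B=k$, and no constant factor is possible without extra space. Finally, for an unknown Markov workload with observed states, a simple deterministic policy achieves the Sleator–Tarjan ratio $k/(k-h+1)$, up to an additive term sublinear in $T$.

## 1 Introduction

Adjacent levels of a memory hierarchy move data in units of different sizes. A cache at such a boundary must decide both what to evict and which part of each incoming block to keep. Beckmann, Gibbons and McGuffey [1] introduced the Granularity-Change (GC) Caching Problem to study this decision. This paper asks how well it can be made, in polynomial time, for the workload that the cache actually serves.

***Why compare with the best online policy?*** In traditional caching, LRU with size $k$ is $k/(k-h+1)$-competitive against an offline cache of size $h$ [3]. In GC Caching the best ratio at $k=2h$ is $\Theta(B)$, even with randomization [1, 2]. Moreover, the best tuning of the policy in [1], Item-Block Layered Partitioning (IBLP), depends on $h$. Its authors therefore looked for guarantees stated in terms of the workload.

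Their locality model counts the items and blocks in a window, but does not record which items of a block are used together. Practical designs predict exactly this set, known as the block's *footprint* [17, 18]. The best online policy exploits every predictable feature of a workload and nothing else, so it is the natural target for such designs. The obstacle is computational: that policy solves a $T$-stage decision problem over exponentially many histories and cache contents.

***What does prior work say about stochastic workloads?*** Karlin, Phillips and Raghavan [4] introduced this benchmark for traditional caching under Markov requests. Lund, Phillips and Reingold [5] obtained a factor of 4 for any workload whose pairwise request orders can be predicted, and Pabbaraju and Vakilian [6] improved their analysis to 2. Recent work treats stochastic weighted caching [7] and Markov task systems [8]. The rule of [5] evicts an item that is likely to be requested late. In GC Caching, evicting the latest-requested item can lose a factor $\Omega(B)$ even with perfect predictions (Section 2).

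For GC Caching itself, Coester, Levin, Naor and Talmon [2] round fractional solutions online with a constant-factor loss in space and cost. Finding a good *online* fractional solution is a multistage stochastic program. Sampling solves broad classes of these programs when the number of stages is constant [9]. For long horizons, Cetin, Chen and Goldberg [10] and Zhang and Jaillet [11] evaluate gradient methods recursively, only where a decision is needed. The error in [10] is $\varepsilon T$, which can far exceed the cost of a good cache. We know of no earlier polynomial-time ratio independent of $B$ for GC Caching with $k=O(h)$, even for Markov workloads.

***Contributions.*** Table 1 summarizes our bounds.

1. Given a sampler for an arbitrary workload, we achieve ratio $(1+\varepsilon)k/(k-h)$ in expected polynomial time, simultaneously for all $h\le(1-\varepsilon)k$ (Theorem 2a).
2. If also $k\ge48\varepsilon^{-2}B\ln T$, we achieve ratio $1+\varepsilon$ (Theorem 2b). Caches much larger than a block are the case considered in [1].
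3. Under the complexity assumptions above, the first ratio is optimal up to $\varepsilon$ for $B=k$, and extra space is necessary even for $k=B^2$ (Theorem 1).
4. For Markov workloads with observed states, a deterministic policy that knows neither the chain nor $h$ achieves ratio $k/(k-h+1)$ for all $h\le k$, with a sublinear additive term (Theorem 3).

The main policy runs $O(\log T)$ rounds of multiplicative weights [12] over the tree of all histories. Evaluating these rounds directly by nested sampling would take quasi-polynomial time. We arrange for each decision to depend on only a *constant* expected number of weighted samples, and draw those samples by rejection, as in boosting by filtering [13]. Kapralov et al. [14] used a related multilevel sampling scheme for matchings.

## 2 The Model

There are $n$ unit-size items, partitioned into blocks of at most $B$ items. A trace requests items $\sigma_1,\dots,\sigma_T$. After request $t$, a cache of size $k$ holds a set $C_t$ with $\sigma_t\in C_t$ and $|C_t|\le k$. Initially $C_0=\emptyset$.

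Request $t$ is a *miss* if $\sigma_t\notin C_{t-1}$. Items enter the cache only on a miss, and only from the block of the requested item. Evictions are free, and the cost is the number of misses.

**Definition 1.** A *workload* is a distribution on sequences of *contexts* $s_1,\dots,s_T$ from a finite set, where $s_t$ determines $\sigma_t$. An *online policy* chooses $C_t$ using $s_1,\dots,s_t$ and its own coins. We write $\mathrm{OPT}_h$ for the least expected cost of an online policy with cache size $h$, full knowledge of the workload, and unlimited computing time.

A context may be just the requested item, or may include information such as a program counter. By averaging, a deterministic policy attains $\mathrm{OPT}_h$.

| Setting | Comparator | Ratio |
|---|---|---|
| Traditional caching, LRU [3] | offline | $k/(k-h+1)$ |
| GC Caching, $k=2h$ [1, 2] | offline | $\Theta(B)$ |
| Sampler, $h\le(1-\varepsilon)k$ | online | $(1+\varepsilon)k/(k-h)$ |
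| The same, with $k\ge48\varepsilon^{-2}B\ln T$ | online | $1+\varepsilon$ |
| Unknown Markov workload | online | $k/(k-h+1)$ |
| Conditional lower bound, $B=k$, fixed $h/k<1$ | online | $k/(k-h)-\varepsilon$ |

*Table 1: Bounds for cache size $k$ against size $h$, omitting additive terms. The last four rows are proved here and concern polynomial-time policies.*

***Access to the workload.*** A *sampler* takes any prefix of positive probability, possibly empty, and draws the remaining contexts from their conditional distribution. A *Markov workload* is a time-homogeneous Markov chain on $m$ contexts, with any initial distribution.

***Assumptions.*** Policies know the blocks and the horizon $T\ge2$, and $1\le h\le k\le n$. A sampler call counts as $T$ steps. Accuracy parameters are fixed rational constants.

***Baseline policies.*** Two examples explain the benchmark. Both use $2k$ items that form $2k/B$ full blocks.

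First, request these items independently and uniformly. Every online cache of size $k$ misses at least half the time. An offline cache serves each window of $h$ requests with at most one miss per block. The ratio is therefore at least $Bh/(4k)$, so stochastic assumptions alone do not remove the penalty.

Second, repeat a period that requests $h-B$ single-item blocks and then scans the $2k$ items twice, block by block. An online cache of size $h$ retains the single items and pays $4k/B$ per period. Two natural policies of size $k$ miss on all $h-B$ single items in every period:

- IBLP loses them because the second scan flushes both of its LRU layers.
- Furthest-in-future eviction discards them during the first scan, when every scanned item is needed sooner.

At $k=2h\ge4B$, both are a factor $\Omega(B)$ from the best online policy.

## 3 Complexity Analysis

We first determine what ratio an efficient policy can hope for. We use the following consequence of the Small Set Expansion Hypothesis (SSEH) [16].

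**Fact** (Manurangsi [15, Lemma 9]). *Assume SSEH and fix $\eta>0$. Given a bipartite graph with $n_0$ vertices per side, it is NP-hard to distinguish the following cases.*

- *Yes: it contains a biclique with $(1/2-\eta)n_0$ vertices per side.*
- *No: it contains no biclique with $\eta n_0$ vertices per side.*

Call a bipartite graph *$\eta$-dispersing* if any two sets of density at least $\eta$, one on each side, are joined by an edge. In the product $H\otimes H'$, each side is the product of the corresponding sides, and adjacency is required in both coordinates.

**Lemma 1.** *If $H$ is $\eta$-dispersing and $H'$ is $\eta'$-dispersing, then $H\otimes H'$ is $2(\eta+\eta')$-dispersing.*

*Proof.* Let $A$ be a left set of density at least $2(\eta+\eta')$. Call $x$ *heavy* if $A_x=\{x':(x,x')\in A\}$ has density at least $\eta'$. The heavy vertices have density at least $2\eta$.

For each heavy $x$, less than an $\eta'$ fraction of the right vertices $y'$ of $H'$ lack a neighbor in $A_x$. By Markov's inequality, all but a $2\eta'$ fraction of the $y'$ have a neighbor in $A_x$ for at least half of the heavy $x$. For each such $y'$, less than an $\eta$ fraction of the right vertices $y$ of $H$ are adjacent to none of those $x$. Hence the vertices $(y,y')$ with no neighbor in $A$ have density less than $2(\eta+\eta')$. ∎

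**Theorem 1.** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix an integer $c\ge1$ and rationals $\alpha,\varepsilon\in(0,1)$. No randomized online policy with cache size $k$ and expected running time $\mathrm{poly}(m,n,T)$ has expected cost at most*
$$(1/\alpha-\varepsilon)\,\mathrm{OPT}_h+\mathrm{poly}(m,n)\,T^{1-\varepsilon}$$
*on all Markov workloads with $k=B^c$ and $h=k-\alpha B$. This holds even if the policy is given the chain.*

*Proof.* Choose the following constants:

- a positive rational $\xi\le\min\{\varepsilon\alpha^2/8,\ (1-\alpha)/5\}$;
- integers $r$ and $d$ with $2^{-r}\le\xi$ and $(1-\xi/4)^d<\xi/4$;
- an integer $J\ge d/\xi$ for which $\xi J$ and $\alpha J$ are integers.

Apply the Fact with $\eta=\xi/4^{r+1}$, and let $H$ be the bipartite complement of the given graph. Let $H'$ join each $j\in\{1,\dots,J\}$ to the tuples in $\{1,\dots,J\}^d$ that contain it. The graph $H'$ is $(\xi/4)$-dispersing. Set $G=H^{\otimes r}\otimes H'$.

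*The workload.* The $B=n_0^rJ$ left vertices of $G$ form one block. Each right vertex has at most $dn_0^r\le\xi B$ neighbors. Add $k-(1-\xi)B$ *padding* items, each in its own block.

There are $R$ independent rounds. A round draws a uniform right vertex $f$, requests its neighbors, requests every padding item, and repeats the last request until the round has length $k$. The context is $f$ together with the position in the round. This is a Markov workload of polynomial size, with $T=kR$.

*No case.* Here $H$ is $\eta$-dispersing. By Lemma 1, $H^{\otimes r}$ is $4^r\eta$-dispersing and $G$ is $\xi$-dispersing. Before each round, a cache of size $k$ lacks either a padding item or at least $\xi B$ items of the large block. The next $f$ is independent of the cache, so the round contains a miss with probability at least $1-\xi$. Every online policy therefore pays at least $(1-\xi)R$ in expectation.

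*Yes case.* Let $X_0$ and $Y_0$ be the sides of the biclique, so that $H$ has no edge between them. For a left vertex of $G$, form the $r$-bit number $a$ whose $j$th bit indicates that coordinate $j$ lies in $X_0$. For a right vertex, form the number $b$ whose $j$th bit indicates that coordinate $j$ lies outside $Y_0$. Along every edge, $a\le b$. For uniform vertices, both numbers are within total variation distance $r\eta\le\xi$ of uniform.

Choose an integer $\theta$ with $\alpha+3\xi\le1-\theta/2^r\le\alpha+4\xi$, and call a left vertex *cold* if $a\ge\theta$. At least $(\alpha+2\xi)B$ items are cold. At most an $\alpha+5\xi$ fraction of the right vertices have a cold neighbor.

The padding and non-cold items occupy at most $h-\xi B$ slots. A cache of size $h$ can retain them all and, on a miss in the large block, also load every neighbor of the current $f$. Thus $\mathrm{OPT}_h\le k+(\alpha+5\xi)R$.

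Since $(1/\alpha-\varepsilon)(\alpha+5\xi)\le1-3\xi$, the supposed policy pays at most $(1-2\xi)R$ once $R$ is a large enough polynomial. Costs lie in $[0,kR]$, so $O(k^2/\xi^2)$ simulations distinguish the two cases with bounded error. ∎

For $c=1$ we have $1/\alpha=k/(k-h)$. Taking $\alpha$ small and using $\mathrm{OPT}_k\le\mathrm{OPT}_h$ also rules out every constant ratio at equal cache sizes, even when $k=B^2$.

## 4 From Plans to Policies

Our policies separate the choice of what to hold from the choice of when to load it.

A *plan* is a sequence of item sets $W_t$ with $\sigma_t\in W_t$. It may change arbitrarily between requests. A cache of size at least $\max_t|W_t|$ *follows* the plan by loading, on each miss, the part of the requested block that lies in $W_t$. It makes room by evicting items outside $W_t$.

A *pair* is $I=(t,u)$ with $1\le t<u\le T$. It *ends* at $u$ and belongs to the block of $\sigma_u$. A time $w$ *covers* the pair if $t<w\le u$ and $\sigma_w$ is in that block. A *packing* is a set of pairs in which pairs of the same block have disjoint intervals $(t,u]$. Each time covers at most one pair of a packing.

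A *fractional plan* is a sequence of vectors $x_t\in[0,1]^n$. Its *size* is $\max_t\sum_i x_t(i)$, and its *loss* is
$$\nu(x)=\max_{\text{packings }\mathcal P}\ \sum_{(t,u)\in\mathcal P}\bigl(1-x_t(\sigma_u)\bigr)\le T.$$
It is *online* if $x_t$ depends only on $s_1,\dots,s_t$ and private coins. We identify sets with their indicator vectors. Thus $\nu(W)$ is the size of a largest packing of *violations*, meaning pairs with $\sigma_u\notin W_t$.

**Lemma 2.**

*(a) Following $W$ from any initial cache costs at most $\nu(W)+|W_1|$.*

*(b) For any policy, each pair with $\sigma_u\notin C_t$ is covered by a time at which the policy misses. Hence its cost is at least $\nu(C)$.*

*Proof.* For (a), consider a miss at $u$. If the previous miss to that block was at $w$, then $\sigma_u\notin W_t$ for some $w\le t<u$. Otherwise the item would have been loaded and retained. Charge the miss to $(t,u)$.

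If there was no previous miss to the block, charge it to $(1,u)$ unless $\sigma_u\in W_1$. This exception occurs at most $|W_1|$ times. The charged pairs form a packing of violations.

For (b), the item $\sigma_u$ must enter the cache during $(t,u]$. ∎

We next round fractional plans. Part (a) is threshold rounding, as in [2]. Part (b) uses a standard randomly shifted grid.

**Lemma 3.** *An online fractional plan $x$ of size at most $\kappa<k$ can be converted, with polynomial overhead, into policies of cache size $k$ whose expected costs are at most:*

*(a) $\frac{k}{k-\kappa}\,\mathbb E\nu(x)+k$;*

*(b) $\mathbb E\nu(x)+k+1$, provided $0<\varepsilon\le\frac12$, $\kappa=(1-3\varepsilon/4)k$ and $k\ge48\varepsilon^{-2}B\ln T$.*

*Proof.* For (a), let $W_t$ consist of $\sigma_t$ and the $k-1$ items with largest $x_t$. Every other item has $x_t(i)\le\kappa/k$. Thus $(1-\kappa/k)\nu(W)\le\nu(x)$, and Lemma 2 applies.

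For (b), let $D_\beta(t)$ be the largest loss of a packing of pairs of block $\beta$ that end by time $t$. Weighted interval scheduling computes it online. It is nondecreasing, $\sum_\beta D_\beta(T)=\nu(x)$, and every pair of $\beta$ satisfies
$$D_\beta(u)\ge D_\beta(t)+1-x_t(\sigma_u).$$

Draw independent uniform shifts $\theta_\beta\in[0,1)$. Select item $i\in\beta$ at time $t$ if the interval $(D_\beta(t),\,D_\beta(t)+1-x_t(i)]$ contains no point of $\theta_\beta+\mathbb Z$. This has probability $x_t(i)$. Let $W_t$ consist of $\sigma_t$ and the selected items.

Each violation $(t,u)$ of block $\beta$ has a point of $\theta_\beta+\mathbb Z$ in $(D_\beta(t),D_\beta(u)]$. Within a packing these intervals are disjoint. Counting the points in $(0,D_\beta(T)]$ gives $\mathbb E\nu(W)\le\mathbb E\nu(x)$.

It remains to enforce the capacity. Given the trace and $x$, the blocks contribute independent amounts in $[0,B]$ to the number of selected items, with total mean at most $\kappa$. We have $(1+\varepsilon/2)\kappa\le(1-\varepsilon/4)k\le k-1$. A Chernoff bound therefore gives
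$$\Pr[|W_t|>k]\le\exp\bigl(-\varepsilon^2\kappa/(12B)\bigr)\le T^{-2}.$$
Replace any oversized $W_t$ by $\{\sigma_t\}$ and follow the result. A replacement occurs with probability at most $1/T$, so it adds at most one to the expected cost. ∎

## 5 Upper Bound for General Workloads

By Lemma 3, it suffices to find an online fractional plan with size close to $h$ and loss close to $\mathrm{OPT}_h$. Fix $h$ and $0<\delta\le1/20$, and assume $T\ge3/\delta$.

### 5.1 Policy Description

We call the policy *Sampled Footprint Planning* (SFP). We first define it as a random process. Section 5.3 evaluates that process efficiently.

Lemma 2(b) imposes one constraint per pair: either the item is held at time $t$, or a load covers the pair. SFP places a weight on each constraint and repeatedly chooses items and load times that satisfy much of the weight.

Draw $s_1,\dots,s_T$ from the workload, and give every pair weight $p_I^0=T^{-2}$. There are $\Lambda=\lceil5\delta^{-2}\ln T\rceil$ *levels*, numbered from zero. Level $\ell$ chooses an item set $Y_t^\ell$ for each $t$, and one set of times $Z^\ell$. For $I=(t,u)$, let $y_I^\ell$ indicate that $\sigma_u\in Y_t^\ell$, and let $z_I^\ell$ indicate that $Z^\ell$ covers $I$. The weights become
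$$p_I^{\ell+1}=p_I^\ell(1+\delta g_I^\ell),\qquad g_I^\ell=1-6\delta-y_I^\ell-z_I^\ell. \tag{1}$$
Note that $-1.3\le g_I^\ell\le1$, so $0<p_I^\ell\le P_\ell:=T^{-2}(1+\delta)^\ell$. The output is
$$x_t(i)=\min\left\{1,\ \frac{|\{\ell:i\in Y_t^\ell\}|}{(1-9\delta)\Lambda}\right\}. \tag{2}$$

The *state* before level $\ell$ consists of all $T$ contexts and all sets chosen at earlier levels. The *view at time $t$* consists only of $s_1,\dots,s_t$ and $Y_t^0,\dots,Y_t^{\ell-1}$. Each use of the following two steps has its own independent randomness.

***The item step.*** This step chooses $Y_t^\ell$ from the view at time $t$. Set
$$b=\max\{1,\lfloor\delta^2h\rfloor\},\quad c=\lceil h/b\rceil,\quad q=\lceil2c/\delta^2\rceil,\quad N=\lceil bqT^2P_\ell\rceil.$$
Then $bc\le(1+\delta)h$ and $q=O(\delta^{-4})$. Assign the items independently and uniformly to $b$ buckets. For each bucket, make $N$ independent *trials* as follows.

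1. Draw a copy of the state from its distribution conditional on the view, and draw a uniform $u\in\{1,\dots,T\}$.
2. If $u>t$ and the copy's item $\sigma_u$ is in the bucket, declare the trial *live* with probability $p_{(t,u)}^\ell/P_\ell$, using the copy's weight. All other trials are dead.

If the bucket has at least $q$ live trials, add to $Y_t^\ell$ the at most $c$ items that occur most often among the first $q$. Otherwise add nothing.

***The load step.*** This step chooses $Z^\ell$ from the whole state. Set $K=2\delta^{-5}$ and $Q=\lceil KP_\ell\rceil$. A *sample at rate* $\theta\le K$ makes $Q$ trials for each pair $I$, each live independently with probability $\theta p_I^\ell/Q$. Take three independent samples.

1. Use rate $\delta$. The ends of pairs with a live trial are *separators*, and form the set $Z_0$.
2. Use rate $1/\delta$. The ends of pairs with a live trial are *grid times*.
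3. Use rate $K$. Let $\hat p_I$ be the number of live trials of $I$, divided by $K$.

A pair is *open* if no separator covers it. Choose a set $Z_1$ of non-separator grid times that maximizes
$$\hat p(\text{open pairs covered by }Z_1)-|Z_1|,$$
and put $Z^\ell=Z_0\cup Z_1$.

Removing the separators splits each block's sequence of request times into *segments*. All times that cover an open pair lie in one segment. We can therefore solve the maximization separately in each segment, by dynamic programming on the last chosen time, with a fixed rule for ties.

***Why the plan is online.*** The distribution of $Y_t^\ell$ depends only on the view at time $t$. Induction on $\ell$ gives the following property.

> **(∗)** Given all contexts, the sequences $(Y_t^\ell)_\ell$ are independent across $t$, and the law of the $t$th sequence depends only on $s_1,\dots,s_t$.

Hence (2) is an online plan. The sets $Z^\ell$ do depend on the future, but the policy needs them only for sampled copies. For the real trace, they appear only in the analysis.

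### 5.2 The Upper Bound

We analyze the two steps separately and then combine them. For a fixed view at time $t$, define
$$\mu(i)=\mathbb E\Big[\sum_{u>t:\ \sigma_u=i}p_{(t,u)}^\ell\ \Big|\ \text{view}\Big],\qquad |\mu|=\sum_i\mu(i).$$

**Lemma 4.** *For every view and every set $C$ of at most $h$ items,*
$$\mathbb E\,\mu(Y_t^\ell)\ge\mu(C)-3\delta|\mu|-1/T.$$

*Proof.* There are three sources of loss.

First, a bucket may contain more than $c$ members of $C$. In that case retain a uniformly random $c$ of them. Nothing is lost if $b=1$. Otherwise $c\ge\delta^{-2}$. For $i\in C$, the number $X$ of other members in its bucket has mean and variance at most $c$. So $i$ is dropped with probability at most
$$\frac{\mathbb E(X+1-c)^+}{c}\le\frac{1+\sqrt c}{c}\le2\delta.$$

Second, a bucket may have too few live trials. A trial is live with a given item $i$ of the bucket with probability $\mu(i)/(TP_\ell)$. If the bucket has mass $w>0$, the expected wait for $q$ live trials is $qTP_\ell/w$. By Markov's inequality, the expected mass lost in this way is at most $qTP_\ell/N\le1/(bT)$ per bucket.

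Third, the observed frequencies may be inaccurate. Given which trials are live, their items are independent draws from $\pi=\mu/w$ on the bucket. The empirical distribution $\hat\pi$ of $q$ draws satisfies $\mathbb E\|\hat\pi-\pi\|_2\le q^{-1/2}$. Compared with any set of at most $c$ items, the empirical best set loses at most $w\sqrt{2c}\,\|\hat\pi-\pi\|_2$. In expectation this is at most $\delta w$.

Summing the three losses proves the lemma. ∎

For a set of times $Z$, let $p[Z]$ be the total level-$\ell$ weight of the pairs that it covers.

**Lemma 5.** *Fix a state with total weight $M$. For every set of times $Z^*$,*
$$\mathbb E\bigl(p[Z^\ell]-|Z^\ell|\bigr)\ge p[Z^*]-(1+\delta)|Z^*|-2\delta M.$$

*Proof.* Assign weight $p_I^\ell/Q$ to each trial of $I$. For any fixed list of trials at rate $\theta$, with weights $w_j$,
$$\sum_j\theta w_j\Pr[\text{no trial before }j\text{ is live}]=\Pr[\text{some trial is live}]\le1. \tag{3}$$
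Thus the expected weight before the first live trial is at most $1/\theta$, where the whole list counts if none is live.

Move each $w\in Z^*$ to the first grid time of its block at or after $w$, and delete it if there is none. Call the result $Z'$. A pair that loses its cover by this move ends at or after $w$ and before that grid time. By (3), the expected weight lost is at most $\delta|Z^*|$. Adding $Z_0$ to $Z'$ loses no coverage and costs $\mathbb E|Z_0|\le\delta M$.

Define the *type* of an open pair to be the set of grid times that cover it. Let
$$\Delta=\sum_{\text{nonempty types }\tau}|\hat p(\tau)-p(\tau)|,$$
where each type's weight is summed over its pairs. The set $Z'\setminus Z_0$ is a candidate for $Z_1$, and whether a candidate covers an open pair depends only on the pair's type. So the value $p[Z]-|Z|$ at $Z^\ell$ is at least its value at $Z_0\cup Z'$ minus $\Delta$.

It remains to show that $\mathbb E\Delta\le\delta M$. A nonempty type is determined by its first and last grid times, which lie in one segment. The expected number of grid times is at most $M/\delta$. After any fixed time, (3) bounds the expected weight of its block's pairs ending before the next separator by $1/\delta$. These pairs produce at most $\delta^{-2}$ grid times in expectation, independently of whether the fixed time is a grid time. The expected number of nonempty types is therefore at most $2M/\delta^3$.

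Given the first two samples, $\hat p(\tau)$ has mean $p(\tau)$ and variance at most $p(\tau)/K$. Hence
$$\mathbb E|\hat p(\tau)-p(\tau)|\le\sqrt{p(\tau)/K}\le\frac{\delta p(\tau)}2+\frac1{2\delta K}.$$
Summing gives $\mathbb E\Delta\le\delta M/2+M/(\delta^4K)=\delta M$. ∎

**Lemma 6.** *The plan $x$ has size at most $(1+20\delta)h$, and*
$$\mathbb E\nu(x)\le(1+20\delta)\,\mathrm{OPT}_h+5.$$

*Proof.* The size bound follows from $|Y_t^\ell|\le(1+\delta)h$ and $(1+\delta)/(1-9\delta)\le1+20\delta$.

Fix an optimal deterministic online policy of size $h$, with caches $C_t^*$ and set of miss times $Z^*$. Write $M_\ell=\mathbb E\sum_Ip_I^\ell$ and $V=(1+\delta)\mathrm{OPT}_h+1$.

The view at time $t$ determines $C_t^*$. Given that view, $Y_t^\ell$ is independent of the state. Summing Lemma 4 over $t$ therefore gives
$$\mathbb E\sum_Ip_I^\ell y_I^\ell\ \ge\ \mathbb E\sum_{(t,u):\ \sigma_u\in C_t^*}p_{(t,u)}^\ell-3\delta M_\ell-1.$$
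By Lemma 2(b), $Z^*$ covers every pair absent from the sum on the right. Adding Lemma 5 yields
$$\mathbb E\sum_Ip_I^\ell(y_I^\ell+z_I^\ell)\ge(1-5\delta)M_\ell+\mathbb E|Z^\ell|-V.$$
Substituting in (1),
$$M_{\ell+1}\le(1-\delta^2)M_\ell+\delta\bigl(V-\mathbb E|Z^\ell|\bigr). \tag{4}$$

We use (4) twice. Since $M_0\le1$ and $\delta\Lambda\ge1$, summing it gives
$$\frac1\Lambda\sum_\ell\mathbb E|Z^\ell|\le V+1. \tag{5}$$
Since $V\le3T$, induction on (4) also gives $M_\Lambda\le3T/\delta\le T^2$. So with probability at least $1-1/T$, every final weight is at most $T^3$.

Suppose this event holds, and let bars denote averages over the levels. We have $\ln(1+\delta g)\ge\delta g-2\delta^2$ for $-1.3\le g\le1$. Every pair therefore satisfies
$$\Lambda(\delta\bar g_I-2\delta^2)\le\ln(p_I^\Lambda/p_I^0)\le5\ln T\le\delta^2\Lambda.$$
Thus $\bar g_I\le3\delta$, or equivalently $\bar y_I+\bar z_I\ge1-9\delta$. By (2),
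$$1-x_t(\sigma_u)\le\frac{\bar z_I}{1-9\delta}.$$
The sum of $z_I^\ell$ over any packing is at most $|Z^\ell|$. Using (5) on this event and $\nu(x)\le T$ outside it,
$$\mathbb E\nu(x)\le\frac{V+1}{1-9\delta}+1\le(1+20\delta)\mathrm{OPT}_h+5.\qquad∎$$

### 5.3 Running Time

Building every sampled copy in full would multiply the work by a polynomial at each level. We instead compute only the parts of a copy that a trial inspects.

**Lemma 7.** *Given $s_1,\dots,s_t$ and a sampler, $x_t$ can be generated in expected time $\mathrm{poly}(n)\,T^{O(\delta^{-2}\log(1/\delta))}$.*

*Proof.* We use two kinds of records. A *node* stores a prefix of contexts and represents its sets $Y^0,Y^1,\dots$. A *run* stores a full context sequence, points to one node per time, and represents the sets $Z^0,Z^1,\dots$.

By (∗), a node at time $t$ can create a conditional copy of the state as follows. It calls the sampler on its prefix and creates a run on the result. That run points to the node itself at time $t$, and to new independent nodes at all other times.

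All other values are computed on demand and then stored. This has the same distribution as fixing all coins in advance and evaluating everything.

*Testing a trial.* Apart from an initial coin or bucket check, a level-$\ell$ trial must succeed with probability
$$\frac{p_I^\ell}{P_\ell}=\prod_{j<\ell}\frac{1+\delta g_I^j}{1+\delta}.$$
(In the load step, the initial coin has probability $\theta P_\ell/Q\le1$.) We proceed in stages $j=0,\dots,\ell-1$. Stage $j$ queries $y_I^j$ and $z_I^j$, tosses a fresh coin for the $j$th factor, and stops the test if the coin fails.

Every factor lies in $[1/2,1]$. Whatever the queries return, a trial that reaches stage $j$ becomes live with conditional probability at least $2^{-(\ell-j)}$.

*Item queries.* To decide whether $i\in Y_t^\ell$, test the trials of $i$'s bucket until $q$ are live or none remain. The query finds at most $q$ new live trials.

*Load queries.* To *inspect* a time $w$, test the separator trials of pairs ending at $w$ until one is live. If none is, also test all trials of those pairs in the other two samples.

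To decide whether $Z^\ell$ covers $(t,u)$, inspect $u$. If it is a separator, the answer is yes. Otherwise inspect the request times of its block in both directions, stopping at a separator or the end of the trace. This reveals the segment of $u$, its bounding separators, and its part of $Z_1$. These determine the answer.

To count new live trials, condition on the computation so far and on the run's level-$\ell$ weights. The coins of untested trials remain independent. Consider a newly inspected time at which pairs of total weight $w$ end, and let $a$ be the probability that it is a separator. Identity (3) gives $(1-a)\delta w\le a$. The expected number of live trials found there is at most
$$a+(1-a)(K+1/\delta)w\le a\bigl(1+(K+1/\delta)/\delta\bigr).$$
A query finds at most two separators. Summing over its inspections, it finds $O(\delta^{-6})$ new live trials in expectation.

*The recurrence.* There is thus a constant $A=O(\delta^{-6})$ such that either query finds at most $A$ new live trials of its own level in expectation, conditional on any earlier computation. It follows that at most $A2^{\ell-j}$ of its new trials reach stage $j$ in expectation. Each such stage makes two level-$j$ queries.

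The work of a query outside recursive calls is at most $\Pi=\mathrm{poly}(n)\,T^{O(1/\delta)}$. Let $\tau_\ell$ be the supremum, over earlier computations, of the conditional expected time of a level-$\ell$ query. Then
$$\tau_\ell\le\Pi+2A\sum_{j<\ell}2^{\ell-j}\tau_j,$$
and induction gives $\tau_\ell\le\Pi(2+4A)^\ell$.

To generate $x_t$, create a new node for the real prefix and make $n\Lambda$ item queries. Since $\Lambda=O(\delta^{-2}\log T)$, the bound follows. ∎

### 5.4 Applying the Bound

We now round the plan and remove the policy's dependence on $h$.

**Theorem 2.** *Fix $0<\varepsilon\le1/2$. There is a randomized online policy with cache size $k$ that, given a sampler for any workload, runs in expected time $\mathrm{poly}(n)\,T^{O(\varepsilon^{-4}\log(1/\varepsilon))}$. For every $h\le(1-\varepsilon)k$, its expected cost satisfies the following bounds.*

*(a) For every block size, it is at most*
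$$(1+\varepsilon)\frac{k}{k-h}\,\mathrm{OPT}_h+k+O(\varepsilon^{-2}).$$

*(b) If $k\ge48\varepsilon^{-2}B\ln T$, it is at most*
$$(1+\varepsilon)\,\mathrm{OPT}_h+k+O(\varepsilon^{-2}).$$

*Proof.* Set $\delta=\varepsilon^2/80$. If $T<3/\delta$, every policy costs $O(\varepsilon^{-2})$. Otherwise fix $h$. Lemmas 6 and 7 give an online plan with size at most $(1+\varepsilon^2/4)h$ and expected loss at most $(1+\varepsilon^2/4)\mathrm{OPT}_h+5$.

For (a), use Lemma 3(a) with $\kappa=(1+\varepsilon^2/4)h$. We have $k-\kappa\ge(1-\varepsilon/4)(k-h)$ and $(1+\varepsilon^2/4)/(1-\varepsilon/4)\le1+\varepsilon$. For (b), the size is at most $(1-3\varepsilon/4)k$, so Lemma 3(b) applies.

Over all $h$, this gives at most $2k$ candidate policies. Before serving the trace, simulate each on $O(T^2\log(kT))$ sampled traces and choose the one with least average cost. By Hoeffding's inequality, with probability at least $1-1/T$ every estimate is within one of its mean. The selection therefore adds at most three expected misses. ∎

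By Theorem 1, the ratio in (a) is optimal up to $\varepsilon$ as a function of $k/h$. The same theorem shows that (b) needs both some extra space and some lower bound on $k/B$.

## 6 Learning Markov Workloads

SFP needs a sampler, and the exponent in its running time is large. For Markov workloads, a policy based on counters avoids both drawbacks.

### 6.1 Policy Description

*Least-Frequently Blamed* (LFB) divides the trace into epochs of length $L=\lceil\sqrt T/m\rceil$. In this section, times are numbered within an epoch. The *row* at time $t$ is $\rho_t=(s_1,t,s_t)$, so there are at most $m^2L$ rows.

Each row $\rho$ has a counter $F(\rho,i)$, initially zero, for every item $i$ other than the one it requests. During an epoch, LFB follows the plan in which $W_t$ holds $\sigma_t$ and the $k-1$ items with the largest counters in row $\rho_t$. Ties are broken in a fixed order.

After each complete epoch, LFB scans every block *backward*, using the plan just followed:

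1. Set $e=L$.
2. For $t=L-1,\dots,1$, look for a violation $(t,u)$ of this block with $u\le e$.
3. If there is one, record the one with least $u$, increment $F(\rho_t,\sigma_u)$, and set $e=t$.

We say that $\sigma_u$ is *blamed* at time $t$. The direction of the scan matters. Given the counters and $s_1$, blame at time $t$ depends only on $s_t,\dots,s_L$, whereas an online cache at time $t$ depends only on $s_1,\dots,s_t$.

### 6.2 The Upper Bound

**Theorem 3.** *On every Markov workload with $m$ contexts, and for every $h\le k$, the expected cost of LFB is at most*
$$\frac{k}{k-h+1}\Bigl(\mathrm{OPT}_h+4km\sqrt T\Bigr).$$

*Proof.* If $T<m^2$, the bound exceeds $T$. Assume $T\ge m^2$, and let $\Phi$ be the total number of blames.

*Blames bound misses.* The recorded pairs of an epoch form a packing. We claim that it is a largest packing of violations. Consider a violation $(t,u)$ when the scan reaches $t$. If $u\le e$, a pair starting at $t$ is recorded. Otherwise a pair starting at $e$ was recorded earlier, and $t<e<u$.

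In both cases $(t,u]$ contains $t'+1$ for some recorded pair $(t',u')$ of its block. Disjoint intervals cannot share such a point, which proves the claim. By Lemma 2(a), LFB costs at most $\Phi+kT/L+L$, where the last term covers an incomplete epoch.

*Blames are spread over many items.* Let $F(\rho)$ be the total of row $\rho$. A counter increases at most once per epoch. It does so only if $k-1$ other counters were at least as large when the epoch began. Since totals never decrease,
$$F(\rho,i)\le F(\rho)/k+1. \tag{6}$$

*Blames bound the optimum.* For a context $a$, let $v(a)$ be the optimal online cost of one epoch that starts at $a$ with an empty cache of size $h$. Let $C_t^a$ be the caches of a deterministic policy that attains it. For a reachable row $\rho=(a,t,s)$, define
$$x(\rho,i)=\Pr[i\in C_t^a\mid s_1=a,\ s_t=s].$$
The requested item is always present, so $x(\rho,\cdot)$ sums to at most $h-1$ over the other items.

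Condition on the history through the first context $a$ of an epoch. This fixes the counters. By the Markov property, the events "$i$ is blamed at $t$" and "$i\notin C_t^a$" are independent given $s_t$. Hence
$$\mathbb E\sum_{(t,u)\text{ recorded}}\bigl(1-x(\rho_t,\sigma_u)\bigr)=\mathbb E\,\bigl|\{(t,u)\text{ recorded}:\sigma_u\notin C_t^a\}\bigr|\le v(a),$$
where the inequality is Lemma 2(b).

Under the same conditioning, the caches of an optimal policy for the whole trace form an online plan for this epoch. By Lemma 2, following that plan from an empty cache costs at most that policy's misses in the epoch, plus $h$. This bounds $v(a)$. Summing over epochs,
$$\mathbb E\sum_{\rho,i}F(\rho,i)\bigl(1-x(\rho,i)\bigr)\le\mathrm{OPT}_h+hT/L. \tag{7}$$

*Combining the bounds.* By (6), the sum inside (7) is at least
$$\frac{k-h+1}{k}\,\Phi-(h-1)m^2L.$$
Together with the first step, this bounds the expected cost by
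$$\frac{k}{k-h+1}\Bigl(\mathrm{OPT}_h+(k+1)T/L+hm^2L\Bigr).$$
The theorem follows from $\sqrt T/m\le L\le2\sqrt T/m$. ∎

The bound needs no irreducibility or mixing assumption. By Theorem 1, its ratio cannot be improved by a constant in polynomial time when $B=k$ and $h/k<1$ is fixed, even by a randomized policy that knows the chain.

## 7 Conclusion

The block-size penalty in GC Caching comes from comparing with a cache that sees the future. Against the best online policy, a sampler and an $\varepsilon$ fraction of extra space remove it in polynomial time. For unrestricted block sizes, the attainable ratio is essentially that of Sleator and Tarjan, and it is optimal under SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For caches that hold at least $48\varepsilon^{-2}\ln T$ full blocks, the ratio is $1+\varepsilon$.

Our lower bound requires only about one block of extra space, while Theorem 2 uses $\varepsilon k$. We have not determined the polynomial-time tradeoff between these amounts, or whether the factor $\ln T$ is necessary.

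## References

[1] N. Beckmann, P. B. Gibbons, and C. McGuffey. Spatial locality and granularity change in caching. arXiv:2205.14543, 2022.

[2] C. Coester, R. Levin, J. Naor, and O. Talmon. Competitive algorithms for block-aware caching. *SPAA*, 2022. arXiv:2205.12249.

[3] D. D. Sleator and R. E. Tarjan. Amortized efficiency of list update and paging rules. *Communications of the ACM*, 1985.

[4] A. R. Karlin, S. J. Phillips, and P. Raghavan. Markov paging. *FOCS*, 1992.

[5] C. Lund, S. Phillips, and N. Reingold. Paging against a distribution and IP networking. *Journal of Computer and System Sciences*, 1999.

[6] C. Pabbaraju and A. Vakilian. New and improved bounds for Markov paging. arXiv:2502.05511, 2025.

[7] S. Chawla and D. Christou. Stochastic weighted caching with per-request predictions. arXiv:2610.16045, 2026.

[8] C. Coester and A. Tudose. Markov metrical task systems. arXiv:2611.37867, 2026.

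[9] C. Swamy and D. B. Shmoys. Sampling-based approximation algorithms for multi-stage stochastic optimization. *FOCS*, 2005.

[10] S. Cetin, Y. Chen, and D. A. Goldberg. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458, 2025.

[11] J. Zhang and P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. Preprint, 2025.

[12] S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 2012.

[13] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 1995.

[14] M. Kapralov, S. Mitrović, A. Norouzi-Fard, and J. Tardos. Space efficient approximation to maximum matching size from uniform edge samples. *SODA*, 2020.

[15] P. Manurangsi. Inapproximability of maximum biclique problems, minimum k-cut and densest at-least-k-subgraph from the Small Set Expansion Hypothesis. arXiv:1705.03581, 2017.

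[16] P. Raghavendra and D. Steurer. Graph expansion and the Unique Games Conjecture. *STOC*, 2010.

[17] S. Kumar and C. Wilkerson. Exploiting spatial locality in data caches using spatial footprints. *ISCA*, 1998.

[18] D. Jevdjic, S. Volos, and B. Falsafi. Die-stacked DRAM caches for servers: hit ratio, latency, or bandwidth? Have it all with Footprint Cache. *ISCA*, 2013.
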